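\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lop}{\ell_{\mathrm{op}}}
\newcommand{\lgr}{\ell_{\mathrm{gr}}}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\title{Exact Step-Size Thresholds for Biased Variance Reduction\\ with Cocoercive Operators and Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SVAG, due to Morin and Giselsson, is a variance-reduced method for sums of $n$ terms whose bias is set by a weight $\theta$. It contains SAG ($\theta=1$) and SAGA ($\theta=n$). We enlarge the step-size range in both of their convergence theorems, and for most weights we find the exact limit. For $\frac1L$-cocoercive operators and $\theta\le n-\frac32+\frac1n$, the limit is $1/(L(n-\theta+\frac12))$. Below it the iterates converge almost surely, and above it they can be unbounded with positive probability. For $\theta\ge n$ we replace the bound $1/(L(2+\theta-n))$ by $n/(L(2\theta-1))$, which is within a factor two of optimal for convergence in expectation. For gradients of $L$-smooth convex functions we find the exact limit for convergence in expectation for every $n\ge2$ and every real $\theta\notin(0,1)$. Our bound exceeds $0.618/L$ on all of $[0,n]$, whereas the earlier one is of order $1/(nL)$ in the middle of that interval.
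\end{abstract}

\section{Introduction}
Variance-reduced stochastic gradient methods are a standard tool for the problem
\begin{equation}\label{eq:min}
\min_{x\in\R^N}\ F(x)=\tfrac1n\sum_{i=1}^n f_i(x)
\end{equation}
with convex and $L$-smooth terms $f_i$. Two of the best known are SAG \cite{LSB,SLB} and SAGA \cite{SAGA}. Both keep a table with one old gradient per term and refresh one random entry per iteration. They differ in the weight given to the change in that entry, and this makes the SAGA direction unbiased and the SAG direction biased. Morin and Giselsson \cite{MG} made the weight a free parameter and gave sufficient step-size conditions in terms of it. This paper asks how the largest safe step-size really depends on the weight.

\subsection{Problem and Algorithm}
As in \cite{MG}, we seek $x\in\R^N$ with
\begin{equation}\label{eq:root}
0=Rx:=\tfrac1n\sum_{i=1}^nR_ix,
\end{equation}
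where each $R_i:\R^N\to\R^N$ is $\frac1L$-cocoercive. We take $n\ge2$ throughout. Problem \eqref{eq:min} is the case $R_i=\nabla f_i$.

The Stochastic Variance Adjusted Gradient method (SVAG) has a step-size $\lambda>0$ and an innovation weight $\theta\in\R$. It starts from arbitrary $x^0,y_1^0,\dots,y_n^0\in\R^N$. At iteration $k$ it draws $i^k$ uniformly from $\{1,\dots,n\}$, independently of the past, and sets
\begin{equation}\label{eq:svag}
\begin{aligned}
x^{k+1}&=x^k-\lambda\Big(\tfrac\theta n\big(R_{i^k}x^k-y^k_{i^k}\big)+\tfrac1n\sum_{j=1}^ny_j^k\Big),\\
y^{k+1}_{i^k}&=R_{i^k}x^k,\qquad y_j^{k+1}=y_j^k\quad(j\ne i^k).
\end{aligned}
\end{equation}
Theorems 3.1 and 3.2 of \cite{MG} give almost sure convergence, and expected residuals of order $1/t$ at the best of the first $t$ iterates, under the conditions
\begin{align}
\lambda L&<\big(2+|n-\theta|\big)^{-1}&&\text{for operators},\label{eq:oldop}\\
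\lambda L&<\Big(2+(n-\theta)\tfrac{\theta-1}n\big(\tfrac{\theta-1}n-1+\sqrt2\operatorname{sign}(\theta-1)\big)\Big)^{-1}&&\text{for gradients and }\theta\in[0,n].\label{eq:oldgr}
\end{align}

\subsection{Contribution}
We prove almost sure convergence and $1/t$ rates for $\lambda L<\lop$ in the operator case and for $\lambda L<\lgr$ in the gradient case. Here
\begin{equation}\label{eq:lop}
\frac1{\lop}=\max\Big\{n-\theta+\tfrac12,\ \frac{2\max\{n,\theta\}-1}{n}\Big\},
\end{equation}
and $\lgr$ is the unique positive solution of
\begin{equation}\label{eq:lgr}
\ell=\Big(1-\frac{\theta-1}n\,\ell\Big)(1+\sigma\ell),\qquad
\sigma=\begin{cases}(\theta-\frac12)/n,&\theta\ge1,\\[2pt] -\frac12(1-\theta)^2,&0<\theta<1,\\[2pt] \theta-\frac12,&\theta\le0.\end{cases}
\end{equation}
For $\theta\ge1$ the gradient condition reads
\begin{equation}\label{eq:quad}
\Big(1-\frac1{2n}\Big)\lambda L+\frac{(\theta-1)(2\theta-1)}{2n^2}(\lambda L)^2<1 .
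\end{equation}
These conditions are strictly weaker than \eqref{eq:oldop} and \eqref{eq:oldgr} for every $n$ and $\theta$ to which those apply. We also construct matching examples. They show that $\lop$ is exact for $\theta\le n-\frac32+\frac1n$, and that $\lgr$ is exact for convergence in expectation for $\theta\notin(0,1)$. The table compares the bounds on $\lambda L$. Its last two rows hold $\beta$ fixed and let $n\to\infty$.

\begin{center}
\begin{tabular}{lllll}
\toprule
Setting&Weight&Bound in \cite{MG}&New bound&Sharpness\\
\midrule
operators&$\theta\le n-\frac32+\frac1n$&$1/(n-\theta+2)$&$1/(n-\theta+\frac12)$&exact\\[2pt]
operators&$\theta\ge n$&$1/(\theta-n+2)$&$n/(2\theta-1)$&within a factor $2$\\[2pt]
gradients&$\theta=\beta n$, $0<\beta<1$&order $1/n$&$2/(1+\sqrt{1+4\beta^2})$&exact\\[2pt]
gradients&$\theta=\beta n$, $\beta>1$&order $1/n$, by \eqref{eq:oldop}&$2/(1+\sqrt{1+4\beta^2})$&exact\\
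\bottomrule
\end{tabular}
\end{center}

For operators, the direction of the bias therefore matters, although \eqref{eq:oldop} is symmetric about $\theta=n$. The weight $n/2$ forces a step-size of order $1/(nL)$, while the weight $3n/2$ allows $1/(3L)$. For gradients, the loss of a factor $n$ between SAG and SAGA in \eqref{eq:oldgr} comes from the analysis and not from the method.

\subsection{Related Work}
The closest work is \cite{MG}, and we know of no published improvement of \eqref{eq:oldop} or \eqref{eq:oldgr}. The original analyses use the step-size $1/(16L)$ for SAG \cite{SLB} and $1/(3L)$ for SAGA, or $1/(2(\mu n+L))$ for SAGA with $\mu$-strongly convex terms \cite{SAGA}. Davis \cite{Davis} extended unbiased methods to root-finding. Driggs, Liang and Sch\"onlieb \cite{DLS} study the estimator in \eqref{eq:svag} under the name B-SAGA. They allow a proximal term and use step-sizes of order $1/(nL)$. Zhu, Heath and Mitra \cite{ZHM} give a joint high-probability analysis of SAG and SAGA, with step-sizes of the same order up to a logarithm.

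Several ingredients of our proofs are borrowed. Our operator Lyapunov function is that of \cite{MG}, reweighted and with one more quadratic term. Evaluating $F$ at a shifted point comes from \cite{SLB,MG}; we let the shift depend on $\theta$. Conjugates of the terms are familiar from dual methods such as SDCA \cite{SDCA}. Comparing the current point with an average of past points is the idea behind Zames--Falb multipliers \cite{ZF}, used for optimization algorithms in \cite{LRP}. Quadratic constraints were applied to SAGA and related methods in \cite{HSR}. The step that makes our gradient bound exact is to couple the random table with a second, averaged table that exists only in the proof. Finally, rotations were used as numerical test problems in \cite{MG}. We prove their divergence with Herman's subharmonicity argument \cite{Herman}.

\section{Preliminaries and Notation}
Norms and inner products are Euclidean. For tuples $g=(g_1,\dots,g_n)$ and $y=(y_1,\dots,y_n)$ of vectors, $\ip gy=\sum_i\ip{g_i}{y_i}$ and $\|g\|^2=\ip gg$. We write $t_+=\max\{t,0\}$, and $X^\star$ is the solution set of \eqref{eq:root}.

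An operator $T$ is $\frac1L$-cocoercive if $L\ip{Tx-Tx'}{x-x'}\ge\|Tx-Tx'\|^2$ for all $x,x'$. A differentiable convex function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz, which is equivalent to $\nabla f$ being $\frac1L$-cocoercive \cite[Corollary 18.17]{BC}.

The conjugate $f^*(q)=\sup_x\{\ip qx-f(x)\}$ is convex and satisfies the Fenchel--Young inequality $f(x)+f^*(q)\ge\ip xq$. If $f$ is convex and $\rho$-smooth and $g=\nabla f(x)$, then for all $q$
\begin{equation}\label{eq:conj}
f(x)+f^*(g)=\ip xg,\qquad f^*(q)\ge f^*(g)+\ip x{q-g}+\tfrac1{2\rho}\|q-g\|^2 .
\end{equation}
The inequality follows by inserting the quadratic upper bound for $f$ at $x$ into the definition of $f^*(q)$.

Let $\mathcal F_k$ be generated by $i^0,\dots,i^{k-1}$. It is finite, so real $\mathcal F_k$-measurable variables are integrable. We use the following special case of \cite[Theorem 1]{RS}.

\begin{prop}\label{prop:rs}
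Let $X^k,\xi^k\ge0$ be $\mathcal F_k$-measurable, with $\E[X^{k+1}\mid\mathcal F_k]\le X^k+\xi^k$ and $\sum_k\xi^k<\infty$ almost surely. Then $X^k$ converges almost surely to a finite limit.
\end{prop}

\section{Convergence}
We work under one of two assumptions.

\begin{ass}\label{ass:op}
Every $R_i$ is $\frac1L$-cocoercive, and $X^\star\neq\emptyset$.
\end{ass}

\begin{ass}\label{ass:gr}
Assumption \ref{ass:op} holds with $R_i=\nabla f_i$, where every $f_i$ is convex and $L$-smooth.
\end{ass}

Fix any $x^\star\in X^\star$. We measure progress by the residual
\[
\Res^k=\ip{Rx^k}{x^k-x^\star}+\frac1{nL}\sum_{i=1}^n\|y_i^k-R_ix^\star\|^2 .
\]
The initial table enters the bounds through $\bar y^0=\frac1n\sum_iy_i^0$ and $Y_0=\sum_i\|y_i^0-R_ix^\star\|^2$.

\subsection{Reformulation}\label{sec:ref}
Choose $\ell>0$ and make the replacements
\[
x\leftarrow x-x^\star,\qquad y_i\leftarrow\tfrac\lambda\ell(y_i-R_ix^\star),\qquad R_i\leftarrow\tfrac\lambda\ell\big(R_i(x^\star+\cdot)-R_ix^\star\big).
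\]
Since $\sum_iR_ix^\star=0$, the new variables follow \eqref{eq:svag} with step-size $\ell$. The new operators vanish at $0$ and are $\frac1\rho$-cocoercive, where $\rho=\lambda L/\ell$. We put $\varepsilon=1-\rho$. In the gradient case the new operators are gradients of convex $\rho$-smooth functions, again called $f_i$, with $f_i\ge f_i(0)=0$. We put $\Phi=\sum_if_i$.

The lemmas and proofs use these normalized variables. The theorems, and the symbols $\Res^k$, $\bar y^0$ and $Y_0$, use the original ones. We omit the index $k$ and mark the next iterate by $+$. Define
\begin{gather*}
h=\ell/n,\qquad b=h(\theta-1),\qquad\gamma=h(\theta-\tfrac12),\\
g_i=R_ix,\quad d_i=g_i-y_i,\quad r=\sum_ig_i,\quad s=\sum_iy_i,\quad u=x+h\theta s,\quad P=\ip rx .
\end{gather*}
Cocoercivity gives $\|g\|^2\le\rho P$. If $i$ is the sampled index, one iteration is
\begin{equation}\label{eq:step}
y_i^+=g_i,\qquad s^+=s+d_i,\qquad u^+=u-hs=x+bs .
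\end{equation}
In particular, $u^+$ does not depend on $i$.

For an adapted real sequence $X$, write $\D X=n(\E[X^+\mid\mathcal F_k]-X)$. Expanding squares in \eqref{eq:step} gives
\begin{align}
\D\tfrac12\|s\|^2&=\ip rs-\|s\|^2+\tfrac12\|d\|^2,\label{eq:ds}\\
\D\tfrac12\|y\|^2&=\tfrac12\|g\|^2-\tfrac12\|y\|^2=\ip gd-\tfrac12\|d\|^2,\label{eq:dy}\\
\D\tfrac1{2\ell}\|u\|^2&=-\ip xs-\gamma\|s\|^2,\label{eq:du}\\
\D\ip us&=\ip{x+bs}{r-s}-\ell\|s\|^2.\notag
\end{align}
Hence $V_0=\frac12\|s\|^2-\ip us$ and $V_1=\frac1{2\ell}\|u\|^2-\ip us$ satisfy
\begin{align}
\D V_0&=\tfrac12\|d\|^2-\ip x{r-s}+(1-b)\ip rs+(\ell+b-1)\|s\|^2,\label{eq:d0}\\
\D V_1&=-P-b\ip rs+(\ell-\tfrac h2)\|s\|^2.\label{eq:d1}
\end{align}

The first lemma reduces convergence to two properties.

\begin{lem}\label{lem:conv}
Let Assumption \ref{ass:op} hold. Suppose that $\Sigma=\frac1n\sum_k\E P^k$ is finite for every choice of $x^\star$.
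\begin{enumerate}
\item[(i)] We have $\sum_k\E\Res^k\le\frac{2\ell}\lambda\Sigma+Y_0/L$, and $P^k,g^k,y^k,s^k\to0$ almost surely.
\item[(ii)] Suppose also that $\|u^k-\ell s^k\|$ converges almost surely for every choice of $x^\star$. Then, almost surely, the original iterates satisfy $x^k\to x^\infty$ and $y_i^k\to R_ix^\infty$ for a random $x^\infty\in X^\star$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
Summing \eqref{eq:dy} gives $\sum_k\E\|y^k\|^2\le n\|y^0\|^2+\rho n\Sigma$. Part (i) follows, because $\Res^k=\frac\ell{\lambda n}(P^k+\|y^k\|^2/\rho)$ and $\frac\ell{\lambda\rho}\|y^0\|^2=Y_0/L$.

For (ii) we return to the original variables and argue as in \cite{CP}. Since $s^k\to0$, the distance $\|x^k-x^\star\|$ converges almost surely. With probability one this holds simultaneously for all $x^\star$ in a countable dense subset of $X^\star$, and hence for all of $X^\star$. So $(x^k)$ has a cluster point $x^\infty$. It lies in $X^\star$ because $Rx^k\to0$ and $R$ is continuous. Then $\|x^k-x^\infty\|$ converges, and its limit must be $0$. Finally, $y_i^k-R_ix^k\to0$ by (i).
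\end{proof}

We now state three Lyapunov inequalities. The first is for operators.

\begin{lem}\label{lem:op}
Let Assumption \ref{ass:op} hold, let $\ell=\lop>\lambda L$, and put $\kappa=h(\max\{n,\theta\}-\frac12)$. Then
\[
W=\tfrac1{2\ell}\|u-\ell s\|^2+\tfrac{\kappa-\ell}2\|s\|^2+\tfrac12\|y\|^2
\]
satisfies $W\ge0$ and $\D W\le-\varepsilon P$.
\end{lem}

For the other two we take $\ell=\lgr$. Put $\chi=\int_0^1(t-\theta)_+\,dt$. This equals $0$ for $\theta\ge1$ and $-\sigma$ for $\theta<1$, so \eqref{eq:lgr} becomes
\begin{equation}\label{eq:crit}
\ell=(1-b)(1+\gamma)\quad\text{if }\theta\ge1,\qquad\ell=(1-b)(1-\chi\ell)\quad\text{if }\theta<1.
\end{equation}
Appendix \ref{app:par} shows that $\ell\le2$, $b<1$ and $\chi\ell<1$. It also shows that $\ell\ge\frac12$, $|b|\le1$ and $1-\chi\ell\ge\frac13$ when $\theta\in[0,n]$. We write $\lesssim$ for an inequality up to a positive factor that depends only on $n$ and $\theta$ and is an absolute constant for $\theta\in[0,n]$. Let
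\[
I_0=\|x^0\|^2+\|s^0\|^2+\|y^0\|^2+\Phi(u^0).
\]
The initial entries of the table need not be gradients, so we track them separately. Let $v_i=y_i$ if the index $i$ has not yet been sampled, and $v_i=0$ otherwise. Let $\eta=\sum_iv_i$.

\begin{lem}\label{lem:dist}
Let Assumption \ref{ass:gr} hold, let $\ell=\lgr>\lambda L$, and put $\nu=b+\frac{3-b}{1-\chi\ell}\ge3$. Then
\[
U=\tfrac1{2\ell}\|u-\ell s\|^2+\tfrac{\nu-\ell}2\|s\|^2+\tfrac{\nu-b}\ell\Phi(u)
\]
satisfies $\|x\|^2+\|u\|^2\lesssim U$, $U^0\lesssim I_0$ and $\D U\le-P+\frac\nu2\|d\|^2$.
\end{lem}

\begin{lem}\label{lem:inn}
Let Assumption \ref{ass:gr} hold and let $\ell=\lgr>\lambda L$. There are an adapted real sequence $V$ and a constant $A\in[\frac13,2]$ such that $V^0\lesssim I_0$,
\[
V\ge-\|v\|^2-\|u\|\|\eta\|,\qquad\text{and}\qquad\D V\le A\,\Xi,
\]
where $\Xi=-\frac\varepsilon4\|d\|^2+\ip x\eta+\frac3\varepsilon\|v\|^2$.
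\end{lem}

Once every index has been sampled, $v$ and $\eta$ vanish. Then $V$ is a nonnegative supermartingale that controls the innovations $d$, and $U$ turns this into control of the iterates.

\begin{proof}[Proof of Lemma \ref{lem:op}]
From \eqref{eq:lop} and the definition of $\kappa$,
\[
\ell\le\tfrac23,\qquad\ell-\tfrac h2\le\kappa\le\tfrac12,\qquad0<\kappa-b=h\big((n-\theta)_++\tfrac12\big)\le\tfrac1n .
\]
Since $\|s\|^2\le n\|y\|^2$, the middle term of $W$ is at least $-\frac\ell4\|y\|^2$. Thus $W\ge0$.

Next, $W=V_1+\frac\kappa2\|s\|^2+\frac12\|y\|^2$. The parallelogram law gives $\frac12\|g\|^2-\frac12\|y\|^2=\|g\|^2-\frac14\|g+y\|^2-\frac14\|d\|^2$. So \eqref{eq:ds}, \eqref{eq:dy} and \eqref{eq:d1} yield
\[
\D W=-P+\|g\|^2-\tfrac{1-2\kappa}4\|d\|^2-(\kappa-\ell+\tfrac h2)\|s\|^2+(\kappa-b)\ip rs-\tfrac14\|g+y\|^2 .
\]
Here $(\kappa-b)\ip rs\le\frac1{4n}\|r+s\|^2\le\frac14\|g+y\|^2$. Therefore $\D W\le-P+\|g\|^2\le-\varepsilon P$.
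\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dist}]
The first two claims follow from $\nu-\ell\ge1$, $\Phi\ge0$ and $u=x+h\theta s$.

For the third, let $\phi(t)=\Phi(u-ths)$. The values $t=0,1,\theta$ correspond to the points $u,u^+,x$, so $\phi'(\theta)=-h\ip rs$. Since $\Phi$ is convex and $n$-smooth,
\[
\phi'(t)\le\phi'(\theta)+nh^2\|s\|^2(t-\theta)_+ .
\]
Integrating over $[0,1]$ gives
\begin{equation}\label{eq:dphi}
\D\Phi(u)\le-\ell\ip rs+\chi\ell^2\|s\|^2 .
\end{equation}
Now write $U=V_1+\frac\nu2\|s\|^2+\frac{\nu-b}\ell\Phi(u)$ and apply \eqref{eq:ds}, \eqref{eq:d1} and \eqref{eq:dphi}. The terms in $\ip rs$ cancel. The coefficient of $\|s\|^2$ is
\[
\ell-\tfrac h2-\nu+(\nu-b)\chi\ell=\ell-\tfrac h2-3<0 .
\]
The remaining terms are $-P+\frac\nu2\|d\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inn}]
Each $y_i-v_i$ is a value of $\nabla f_i$, so
\[
V_2=V_0+\sum_if_i^*(y_i-v_i)
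\]
is finite. Sampling $i$ changes $y_i-v_i$ to $g_i$. Hence, by \eqref{eq:conj},
\[
\D\sum_if_i^*(y_i-v_i)\le\ip x{r-s+\eta}-\tfrac1{2\rho}\|d+v\|^2 .
\]
We have $1/\rho\ge1+\varepsilon$, and minimizing over $d$ shows that
\[
(1+\varepsilon)\|d+v\|^2-(1+\tfrac\varepsilon2)\|d\|^2\ge-\frac{(1+\varepsilon)(1+\varepsilon/2)}{\varepsilon/2}\|v\|^2\ge-\frac6\varepsilon\|v\|^2 .
\]
Together with \eqref{eq:d0}, this gives
\begin{equation}\label{eq:d2}
\D V_2\le(1-b)\ip rs+(\ell+b-1)\|s\|^2+\Xi .
\end{equation}

\emph{The case $\theta<1$.} Take $A=1$ and $V=V_2+\frac{1-b}\ell\Phi(u)$. Then $\D V\le\Xi$ by \eqref{eq:crit}, \eqref{eq:dphi} and \eqref{eq:d2}. Since $(1-b)/\ell\ge1$ and $\Phi\ge0$, the Fenchel--Young inequality gives
\[
V\ge V_0+\ip u{s-\eta}\ge-\ip u\eta .
\]
Also $V^0\lesssim I_0$, because $v^0=y^0$ and $f_i^*(0)=0$.

\emph{The case $\theta\ge1$: an averaged table.} Put
\[
\varphi_i=f_i^*-\tfrac12\|\cdot\|^2,\qquad\psi_i=\varphi_i^*,\qquad p_i=x-g_i .
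\]
By \eqref{eq:conj} and $\rho<1$, we have $\varphi_i(q)\ge\varphi_i(g_i)+\ip{p_i}{q-g_i}$ for all $q$. Hence $\psi_i(p_i)=\ip{p_i}{g_i}-\varphi_i(g_i)$, and it follows that
\begin{equation}\label{eq:psi}
\psi_i(p_i)+\tfrac12\|g_i\|^2=f_i(x),\qquad\psi_i(q)\ge\psi_i(p_i)+\ip{g_i}{q-p_i}\quad\text{for all }q.
\end{equation}
These relations hold at every point $x$. At $x=0$ they give $\varphi_i\ge0$ and $\psi_i\ge0$.

By \eqref{eq:step}, $u^+=(1-\frac1\theta)u+\frac1\theta x$, which is a convex combination. We average all the gradients in the same way:
\[
a_i^0=\nabla f_i(u^0),\qquad a_i^+=(1-\tfrac1\theta)a_i+\tfrac1\theta g_i\qquad(i=1,\dots,n).
\]
With $e=(a-g)/(h\theta)$ we have $a^+=a-he=g+be$. This does not depend on the sampled index, so
\begin{equation}\label{eq:da}
\D\tfrac1{2\ell}\|a\|^2=-\ip ge-\gamma\|e\|^2,\qquad\D\ip ay=\ip{g+be}d-\ell\ip ey .
\end{equation}
Moreover, $u^+-a_i^+=(1-\frac1\theta)(u-a_i)+\frac1\theta p_i$. By \eqref{eq:psi}, convexity and induction, $\psi_i(u-a_i)$ is finite and
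\begin{equation}\label{eq:dpsi}
\psi_i(u^+-a_i^+)-\psi_i(u-a_i)\le\tfrac1\theta\big(\psi_i(p_i)-\psi_i(u-a_i)\big)\le\tfrac1\theta\ip{g_i}{p_i-u+a_i}=h\ip{g_i}{e_i-s}.
\end{equation}

\emph{The decrease.} Define
\[
V_3=\tfrac1\ell\sum_i\psi_i(u-a_i)+\tfrac1{2\ell}\|a\|^2,\qquad
V_4=\tfrac12\|y\|^2+\tfrac12\|s\|^2-\ip ay-\tfrac b{2\ell}\|a\|^2,
\]
and put $\delta=\gamma(1-b)$. By \eqref{eq:crit}, $\ell+b=1+\delta$ and $\ell-\frac h2=1-b\gamma$. Thus \eqref{eq:ds}, \eqref{eq:dy}, \eqref{eq:d1}, \eqref{eq:d2}, \eqref{eq:da} and \eqref{eq:dpsi} give
\begin{equation}\label{eq:four}
\begin{aligned}
\D V_1&=-b\ip rs+(1-b\gamma)\|s\|^2-P,\\
\D V_2&\le(1-b)\ip rs+\delta\|s\|^2+\Xi,\\
\D V_3&\le-\ip rs-\gamma\|e\|^2,\\
\D V_4&=\ip rs-\|s\|^2+b\gamma\|e\|^2+(1+\delta)\ip ey .
\end{aligned}
\end{equation}
Set
\[
\omega=\frac{2\delta}{1+\delta},\qquad A=1+b\gamma-\omega,\qquad B=1-b+b\omega,
\]
\[
V=\delta V_1+AV_2+BV_3+\omega V_4+\delta\|y\|^2 .
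\]
Appendix \ref{app:par} proves that
\begin{equation}\label{eq:par}
\delta>0,\qquad\tfrac13\le1-\omega\le\min\{1,A,B/\ell\},\qquad A\le2,\qquad\gamma(1+\gamma)\le1+b\gamma .
\end{equation}
We add \eqref{eq:four} and \eqref{eq:dy} with the weights in $V$. The terms in $\ip rs$ and $\|s\|^2$ cancel (Appendix \ref{app:id}), and we obtain
\[
\D V\le A\,\Xi-\delta(P-\|g\|^2)-\delta\|e-y\|^2\le A\,\Xi .
\]

\emph{The bounds on $V$.} Using $\|y-v\|^2=\|y\|^2-\|v\|^2$ and collecting terms (Appendix \ref{app:id}), we find
\begin{equation}\label{eq:expand}
V=A\sum_i\varphi_i(y_i-v_i)+\frac B\ell\sum_i\psi_i(u-a_i)-(1-\omega)\big(\ip us-\ip ay\big)-\frac A2\|v\|^2+Q_1+Q_2,
\end{equation}
where
\[
Q_1=\frac{\gamma\|u-(1+\gamma)s\|^2}{2(1+\gamma)}+\frac{1+b\gamma-\gamma(1+\gamma)}2\|s\|^2,\qquad
Q_2=\frac{\|a-(1+\gamma)y\|^2}{2(1+\gamma)}+\frac\delta2\|y\|^2 .
\]
By \eqref{eq:par}, $Q_1\ge0$, and the weights of the two nonnegative sums can be lowered to $1-\omega$. The Fenchel--Young inequality for $\varphi_i$ and $\psi_i$ then gives
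\[
V\ge Q_2+(1-\omega)\ip av-(1-\omega)\ip u\eta-\|v\|^2 .
\]
Let $q=a-(1+\gamma)y$. Since $\ip yv=\|v\|^2$ and $0\le1-\omega\le1$,
\[
Q_2+(1-\omega)\ip av\ge\frac{\|q\|^2}{2(1+\gamma)}+(1-\omega)\ip qv+(1-\omega)(1+\gamma)\|v\|^2\ge0 .
\]
This proves the lower bound. Finally, \eqref{eq:psi} at the point $u^0$ gives $V_3^0=\Phi(u^0)/\ell$ and $\|a^0\|^2\le2\Phi(u^0)$. With $v^0=y^0$, this yields $V^0\lesssim I_0$.
\end{proof}

\subsection{Convergence Theorems}
The two main theorems use the original variables of \eqref{eq:svag} and allow any initialization.

\begin{thm}\label{thm:op}
Let Assumption \ref{ass:op} hold, let $\theta\in\R$, and let $0<\lambda L<\lop$. Then, almost surely, $x^k\to x^\infty$ and $y_i^k\to R_ix^\infty$ for all $i$, where $x^\infty$ is a random point of $X^\star$. For every $x^\star\in X^\star$,
\[
\sum_{k=0}^\infty\E\Res^k\le\frac1{1-\lambda L/\lop}\Big(\frac{\|x^0-x^\star-\lambda(n-\theta)\bar y^0\|^2}\lambda+\lambda n(\theta-n)_+\|\bar y^0\|^2+\frac{2Y_0}L\Big).
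\]
\end{thm}

\begin{thm}\label{thm:gr}
Let Assumption \ref{ass:gr} hold, let $\theta\in\R$, and let $0<\lambda L<\lgr$. Then, almost surely, $x^k\to x^\infty$ and $y_i^k\to\nabla f_i(x^\infty)$ for all $i$, where $x^\infty$ is a random minimizer of $F$. For every $x^\star\in X^\star$,
\[
\sum_{k=0}^\infty\E\Res^k\le\frac K{(1-\lambda L/\lgr)^2}\Big(\frac{\|x^0-x^\star\|^2}\lambda+\lambda n^2\|\bar y^0\|^2+\frac{Y_0}L+n\big(F(x^0+\lambda\theta\bar y^0)-F(x^\star)\big)\Big).
\]
The constant $K$ depends only on $n$ and $\theta$, and it is an absolute constant for $\theta\in[0,n]$.
\end{thm}

Let $C_0$ be the right-hand side in either theorem. Then $\E\Res^k\to0$ and
\[
\min_{k\le t}\E\Res^k\le\frac{C_0}{t+1}.
\]
By cocoercivity, $nL\Res^k$ bounds both $\|R_ix^k-R_ix^\star\|^2$ and $\|y_i^k-R_ix^\star\|^2$. In the gradient case, $\Res^k$ also bounds $F(x^k)-F(x^\star)$. So all the residuals treated in \cite{MG} keep their $1/t$ rate on the larger ranges. We have not optimized $C_0$, and it need not be smaller than the constant of \cite{MG} where both results apply.

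To compare the ranges, note that $(2\theta-1)/n<2+\theta-n$ for $\theta\ge n$. It follows that $\lop$ exceeds the bound \eqref{eq:oldop} for all $\theta$. The gain is a factor of order $n$ once $\theta/n$ exceeds $1$ by a fixed amount. This agrees with the numerical observation in \cite{MG} that \eqref{eq:oldop} can be exceeded for $\theta>n$.

The bound \eqref{eq:oldgr} is at most $\frac12$, while $\lgr>(\sqrt5-1)/2$ on $[0,n]$ (Appendix \ref{app:par}). For $n=10^4$ and $\theta=n/2$, the two bounds are about $0.00044$ and $0.83$. In particular, Theorem \ref{thm:gr} admits the step-size $1/(2L)$ for all the weights tried in the classification experiments of \cite{MG}.

\begin{proof}[Proof of Theorem \ref{thm:op}]
Take $\ell=\lop$. Lemma \ref{lem:op} gives $\Sigma\le W^0/\varepsilon$. In terms of the original variables,
\[
s^0=\tfrac{\lambda n}\ell\bar y^0,\qquad\|y^0\|^2=\tfrac{\lambda^2}{\ell^2}Y_0,\qquad u^0-\ell s^0=x^0-x^\star-\lambda(n-\theta)\bar y^0 .
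\]
Also $(\kappa-\ell)/\ell\le(\theta-n)_+/n$ and $\lambda/\ell<1/L$. The stated bound now follows from Lemma \ref{lem:conv}(i).

By Proposition \ref{prop:rs}, $W^k$ converges almost surely. Since $y^k$ and $s^k$ tend to $0$, the norm $\|u^k-\ell s^k\|$ converges, and Lemma \ref{lem:conv}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gr}]
Take $\ell=\lgr$. At time $k$, a given index is unsampled with probability $q_1=(1-\frac1n)^k$. Two given indices are both unsampled with probability $q_2=(1-\frac2n)^k$. Hence
\[
\E\|v^k\|^2=q_1\|y^0\|^2\le q_1I_0,\qquad\E\|\eta^k\|^2=q_2\|s^0\|^2+(q_1-q_2)\|y^0\|^2\le q_1I_0 .
\]
Let $S_t=\frac1n\sum_{k<t}\E\|d^k\|^2$, which is finite. For $k\le t$, Lemma \ref{lem:dist} gives
\begin{equation}\label{eq:boot}
\E\|x^k\|^2+\E\|u^k\|^2+\frac1n\sum_{j<k}\E P^j\lesssim I_0+S_t .
\end{equation}
Summing the inequality of Lemma \ref{lem:inn} and using its lower bound at time $t$ gives
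\[
\frac{A\varepsilon}4S_t\le V^0+\E\|v^t\|^2+\E\big[\|u^t\|\|\eta^t\|\big]+\frac An\sum_{k<t}\E\Big[\|x^k\|\|\eta^k\|+\frac3\varepsilon\|v^k\|^2\Big].
\]
We apply the Cauchy--Schwarz inequality, \eqref{eq:boot} and $\frac1n\sum_k(1-\frac1n)^{k/2}\le2$. The result is
\[
\varepsilon S_t\lesssim I_0/\varepsilon+\sqrt{I_0(I_0+S_t)} .
\]
Therefore $S_t\lesssim I_0/\varepsilon^2$ for all $t$, and \eqref{eq:boot} gives $\Sigma\lesssim I_0/\varepsilon^2$. In the original variables,
\[
\tfrac\ell\lambda I_0=\tfrac\ell\lambda\|x^0-x^\star\|^2+\tfrac\lambda\ell\big(n^2\|\bar y^0\|^2+Y_0\big)+n\big(F(x^0+\lambda\theta\bar y^0)-F(x^\star)\big).
\]
The stated bound follows from Lemma \ref{lem:conv}(i).

Since $\sum_k\|d^k\|^2<\infty$ almost surely, Lemma \ref{lem:dist} and Proposition \ref{prop:rs} show that $U^k$ converges almost surely. Convexity gives $\Phi(x)\le P$, so by smoothness and Lemma \ref{lem:conv}(i),
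\[
0\le\Phi(u^k)\le P^k+h\theta\ip{r^k}{s^k}+\tfrac n2(h\theta)^2\|s^k\|^2\to0 .
\]
Thus $\|u^k-\ell s^k\|$ converges, and Lemma \ref{lem:conv}(ii) applies.
\end{proof}

\section{Worst-Case Examples}
We now show that the step-size conditions are sharp, using linear problems in dimensions two and one.

\subsection{Cocoercive Operators Case}
For $\theta\le n-\frac32+\frac1n$, a range that always includes SAG, we have $\lop=1/(n-\theta+\frac12)$. The next theorem shows that both conclusions of Theorem \ref{thm:op} then fail for every $\lambda L>\lop$. We make no claim at equality.

\begin{thm}\label{thm:lowop}
Let $\lambda L(n-\theta+\frac12)>1$. There is a linear $\frac1L$-cocoercive operator $R_1=\dots=R_n$ on $\R^2$, with unique zero $0$, such that SVAG started from $x^0=(1,0)$ and $y_i^0=0$ has $\E\Res^k\to\infty$ and is unbounded with positive probability.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:lowop}]
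Normalize with $\ell=\lambda L$, identify $\R^2$ with $\mathbb C$, and let $R_ix=\alpha x$. This operator is $1$-cocoercive exactly when $\re\alpha\ge|\alpha|^2$. We study the iteration for all complex $\alpha$ on a small circle $|\alpha|=\tau$, cocoercive or not. The positive constants $c$ and $C$ below do not depend on $\tau$, $\alpha$ or $k$.

\emph{The mean.} By the implicit function theorem, the equation $\mu=\ell+\alpha\mu(n\mu-\ell\theta)$ has an analytic solution near $\alpha=0$, with
\[
\mu=\ell+\ell^2(n-\theta)\alpha+O(\alpha^2).
\]
Put $w=u-\mu s$ and $\zeta=1-\alpha\mu$. If $i$ is the sampled index, then \eqref{eq:step} and the equation for $\mu$ give
\begin{equation}\label{eq:w}
w^+=\zeta w+\mu(y_i-s/n).
\end{equation}
The last term has conditional mean zero. We also have
\[
|\zeta|^2=1-2\ell\re\alpha-2\ell^2(n-\theta)\re(\alpha^2)+\ell^2\tau^2+O(\tau^3).
\]
Fix $m$ with $1<m<\ell(n-\theta+\frac12)$, and let
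\[
\Gamma=\{\alpha:|\alpha|=\tau,\ \tau^2\le\re\alpha\le m\tau^2\}.
\]
Every $\alpha\in\Gamma$ gives a $1$-cocoercive operator and has $\re(\alpha^2)=-\tau^2+O(\tau^4)$. For small $\tau$, it follows that $\log|\zeta|\ge c\tau^2$ on $\Gamma$. The normalized arc length of $\Gamma$ is at least $c\tau$.

For $\alpha\in\Gamma$ we get $\E|w^k|^2\ge|\zeta|^{2k}\to\infty$. The residual is a positive definite quadratic form in $(x,y)$, so $\E\Res^k\to\infty$.

\emph{The second moment on the whole circle.} Let $H=\sum_j|y_j-\alpha w|^2$. Since $\sum_j|y_j-s/n|^2\le H$, equation \eqref{eq:w} gives
\[
\E[|w^+|^2\mid\mathcal F_k]\le|\zeta|^2|w|^2+CH .
\]
Each of $|y_j|$, $|x-w|$ and $|w^+-w|$ is at most $C(\tau|w|+\sqrt H)$. Consider the tuple $(y_j-\alpha w)_j$ with its $i$th entry set to zero. Its conditional mean square norm is $(1-\frac1n)H$, and it differs from $(y_j^+-\alpha w^+)_j$ by at most $C\tau(\tau|w|+\sqrt H)$ in norm. For small $\tau$, Young's inequality gives
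\[
\E[H^+\mid\mathcal F_k]\le(1-\tfrac1{2n})H+C\tau^4|w|^2 .
\]
Also $|\zeta|^2\ge1-\frac1{4n}$ for small $\tau$. So, for a large constant $M$, the mean of $|w|^2+MH$ grows by a factor of at most $|\zeta|^2(1+C\tau^4)$ per step. Consequently $\E|x^k|^2\le C|\zeta|^{2k}(1+C\tau^4)^k$. Jensen's inequality now yields
\begin{equation}\label{eq:log}
\E\log|x^k/\zeta^k|\le C(1+k\tau^4)\qquad\text{whenever }|\alpha|=\tau .
\end{equation}

\emph{Sample paths.} For a fixed sequence of indices, $x^k/\zeta^k$ is analytic in $\alpha$ on a neighborhood of the disc $|\alpha|\le\tau$, and it equals $1$ at $\alpha=0$. By subharmonicity, the mean of $\log|x^k/\zeta^k|$ over the circle is nonnegative. Take expectations, and bound the part outside $\Gamma$ by \eqref{eq:log}. With $d\alpha$ denoting normalized arc length, we obtain
\[
\int_\Gamma\E\big[\tfrac1k\log|x^k|\big]\,d\alpha\ge\int_\Gamma\log|\zeta|\,d\alpha-C\tau^4-\frac Ck\ge c^2\tau^3-C\tau^4-\frac Ck .
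\]
Fix a small $\tau$ with $c^2\tau^3>C\tau^4$. The iteration is linear with bounded coefficients, so $\frac1k\log|x^k|$ is bounded above uniformly. Fatou's lemma gives
\[
\int_\Gamma\E\big[\limsup_k\tfrac1k\log|x^k|\big]\,d\alpha>0 .
\]
Hence, for some $\alpha\in\Gamma$, we have $\limsup_k\frac1k\log|x^k|>0$ with positive probability.
\end{proof}

\subsection{Cocoercive Gradients Case}
The worst problem now depends on the weight. For $\theta\ge1$ all the curvature sits in one term, and for $\theta\le0$ all the terms are equal.

\begin{thm}\label{thm:lowgr}
Let $\theta\notin(0,1)$ and $\lambda L\ge\lgr$. There are convex $L$-smooth quadratics $f_i$ on $\R$, with $F$ strongly convex, such that SVAG started from $x^0=1$ and $y_i^0=0$ has $\inf_k\E\Res^k>0$. If $\lambda L>\lgr$, they can be chosen so that $\E\Res^k\to\infty$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:lowgr}]
If $\lambda L=\lgr$, take $\ell=\lgr$. Otherwise take $\ell\in(\lgr,\lambda L]$ so close to $\lgr$ that $b<1$. Put $j=1$ if $\theta\ge1$ and $j=n$ if $\theta\le0$. In both cases $j\gamma=\sigma\ell$.

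Let $f_i(x)=\frac\ell{2\lambda}x^2$ for $i\le j$, and $f_i=0$ for $i>j$. In normalized variables, $g_i=x$ for $i\le j$ and $g_i=y_i=0$ for $i>j$. Thus $r=jx$ and $\ip gd=x(r-s)$. By \eqref{eq:dy}, \eqref{eq:du} and \eqref{eq:d0}, the quadratic form
\[
T=V_0+\tfrac12\|y\|^2+\frac{j(1-b)}{2\ell}u^2
\]
satisfies
\[
\D T=\big[\ell-(1-b)(1+\sigma\ell)\big]s^2 .
\]
The bracket is zero for $\ell=\lgr$ and positive for $\ell>\lgr$ (Appendix \ref{app:par}). So $\E T^k$ is nondecreasing, and $\E T^k\ge T^0>0$. The residual is a positive definite quadratic form in $(x,y)$, so it dominates a positive multiple of $|T|$. This proves the first claim.

Let $\ell>\lgr$, and suppose that $\E T^k$ is bounded. Then $\E(s^k)^2\to0$, and so $\E\|d^k\|^2=n\E(s^{k+1}-s^k)^2\to0$. Since $jx=s+\sum_id_i$ and $y=g-d$, this forces $\E T^k\to0$, a contradiction. Hence $\E T^k\to\infty$, which proves the second claim.
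\end{proof}

For $\theta\notin(0,1)$, Theorems \ref{thm:gr} and \ref{thm:lowgr} give an equivalence. The expected residual tends to zero for every problem satisfying Assumption \ref{ass:gr} and every initialization if and only if $\lambda L<\lgr$. We do not claim that almost sure convergence fails immediately above $\lgr$.

Gradients are cocoercive, so Theorem \ref{thm:lowgr} also limits the operator case for the remaining weights $\theta>n-\frac32+\frac1n$. All of these exceed $1$. With $b$ and $\gamma$ evaluated at $\ell=\lgr$, the ratio $\lgr/\lop$ equals $2(1-b\gamma)$ if $\theta\le n$ and $2\gamma$ if $\theta\ge n$. Both are at most $2$ by Appendix \ref{app:par}. Thus there is no weight for which $\lop$ in Theorem \ref{thm:op} can be increased by more than a factor two.

\section{Conclusion}
We have enlarged the step-size range of SVAG for every innovation weight, both for cocoercive operators and for smooth convex functions. For operators, the known restriction is necessary up to its additive constant when $\theta$ is below $n$, but it is far from necessary when $\theta$ is well above $n$. For gradients, the single inequality \eqref{eq:quad} describes the safe step-sizes for all $\theta\ge1$.

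Two ranges are left without an exact answer. For gradients with $0<\theta<1$, we have only shown that our condition is sufficient. For operators with $\theta>n-\frac32+\frac1n$, a factor of at most two separates the sufficient and the necessary conditions.

\appendix
\section{Scalar Bounds and Identities}

\subsection{Parameter Bounds}\label{app:par}
The right side of \eqref{eq:lgr} minus $\ell$ equals $1$ at $\ell=0$. It is a strictly concave quadratic in $\ell$ if $\theta\ne1$, and a decreasing affine function if $\theta=1$. So it has one positive root and is negative beyond that root. From now on $\ell=\lgr$, and we use \eqref{eq:crit}.

Let $\theta<1$. Then $b<0$, and hence $\chi\ell<1$. If $\theta\le0$, then $\chi\ge\frac12$, so $\ell<2$. If $0\le\theta<1$, then $b\ge-\ell/2$ and $\chi\le\frac12$, so $1-\ell/2\le\ell\le1+\ell/2$. This gives $\frac23\le\ell\le2$, $|b|\le1$ and $1-\chi\ell=\ell/(1-b)\ge\frac13$.

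Let $\theta\ge1$. Then $0\le b<\gamma$, and $\ell>0$ forces $b<1$. The inequality $2(\gamma-b)=h\le(1-b)(1+\gamma)$ rearranges to $\gamma(1+b)\le1+b$. Therefore
\[
\gamma\le1,\qquad\ell\le2(1-b),\qquad\gamma=b+\tfrac\ell{2n}\le\tfrac{1+b}2,\qquad0<\delta\le\tfrac12 .
\]
Hence $1-\omega=\frac{1-\delta}{1+\delta}\in[\frac13,1]$ and $1-\omega\le A\le2$. The rest of \eqref{eq:par} follows from
\begin{align*}
B(1+\delta)&=(1-b)(1+\gamma+b\gamma)\ge\ell,\\
1+b\gamma-\gamma(1+\gamma)&=(1-b)-(\gamma-b)(1+\gamma)=(1-b)\Big(1-\frac{(1+\gamma)^2}{2n}\Big)\ge0 .
\end{align*}
If $1\le\theta\le n$, both coefficients in \eqref{eq:quad} are less than $1$. Then $\ell+\ell^2>1$, that is, $\ell>(\sqrt5-1)/2$.

\subsection{Coefficients in Lemma \ref{lem:inn}}\label{app:id}
The weighted sum of \eqref{eq:four} and $\D\,\delta\|y\|^2=\delta\|g\|^2-\delta\|y\|^2$ contains $A\,\Xi-\delta P+\delta\|g\|^2-\delta\|y\|^2$. Its other coefficients are
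\begin{align*}
\ip rs:&\quad-b\delta+A(1-b)-B+\omega=0,&\|e\|^2:&\quad-B\gamma+\omega b\gamma=-\delta,\\
\|s\|^2:&\quad\delta(1-b\gamma)+A\delta-\omega=0,&\ip ey:&\quad\omega(1+\delta)=2\delta .
\end{align*}
Apart from the terms in $\varphi_i$, $\psi_i$ and $\|v\|^2$, the function $V$ has the coefficients
\begin{align*}
\|u\|^2:&\quad\frac\delta{2\ell}=\frac\gamma{2(1+\gamma)},&\|a\|^2:&\quad\frac{B-b\omega}{2\ell}=\frac1{2(1+\gamma)},\\
\ip us:&\quad-\delta-A=-\gamma-(1-\omega),&\ip ay:&\quad-\omega=-1+(1-\omega),\\
\|s\|^2:&\quad\frac{A+\omega}2=\frac{1+b\gamma}2,&\|y\|^2:&\quad\frac{A+\omega}2+\delta=\frac{1+\gamma+\delta}2 .
\end{align*}
These agree with \eqref{eq:expand}.

\end{document}
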